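# No Fixed RLT Level Solves the Anti-Monge Multi-Cut Case of the Quadratic Assignment Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Waddell showed that the level-1 reformulation-linearization technique (RLT) accounts for several polynomially solvable cases of the quadratic assignment problem (qap), and proposed using this or higher levels to account for others. We show that no fixed level suffices for one of the cases he lists. Here the flows are monotone anti-Monge, the distances separate the sites into $q$ blocks, and sorting gives an optimal solution. For $q\ge3$ blocks of a common size $s\ge2q-4$, the first level that solves every such instance is exactly $q-1$. For any common size $s\ge2$ it is at least $q/2$, and for arbitrary sizes it is at most $q$.

For a common even block size, the obstruction extends beyond the RLT. Semidefinite constraints leave the required level linear in $q$, and a flow-independent linear program that solves all instances with 0-1 product flows needs $2^{\Omega(q)}$ inequalities. For these flows and $n$ facilities, $\lceil e^qn^6\rceil$ inequalities suffice.

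## 1 Introduction

We consider the Koopmans-Beckmann qap without linear costs,

$$\text{QAP:}\quad\text{minimize}\quad\sum_{i\ne i'}\sum_{j\ne j'}f_{ii'}d_{jj'}x_{ij}x_{i'j'}\quad\text{subject to}\quad\boldsymbol x\in X,\ \boldsymbol x\text{ binary},$$

where

$$X\equiv\Big\{\boldsymbol x\ge\boldsymbol 0:\ \sum_jx_{ij}=1\ \ \forall\, i,\quad\sum_ix_{ij}=1\ \ \forall\, j\Big\}.$$

The indices $i,i'$ range over $n$ facilities, and $j,j'$ over $n$ sites. We call a relaxation *exact* for an instance if its optimal value equals that of Problem QAP.

The dissertation of Waddell [16] connects solvable cases with the RLT hierarchy [15]. It proves that the level-1 relaxation of Adams and Johnson [2] is exact for four published cases and for every linearizable instance; see also [3, 17]. The paper [18] adds chess-board and graded structures. In [16, Section 3.6], Waddell lists further solvable cases and proposes explaining them with level 1 or higher levels.

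One case on that list is due to Çela, Deineko and Woeginger [6]. The sites are partitioned into blocks $B_1,\dots,B_q$ of sizes $s_1\ge\dots\ge s_q$. The *multi-cut* distances are $d_{jj'}=1$ for sites in different blocks and $d_{jj'}=0$ otherwise. The flows are *anti-Monge*, meaning that

$$f_{ii'}+f_{\ell\ell'}\ge f_{i\ell'}+f_{\ell i'}\qquad\forall\ i<\ell,\ i'<\ell',$$

and *monotone*, meaning nonnegative with nondecreasing rows and columns. It is then optimal to fill $B_1,B_2,\dots$ with the facilities $n,n-1,\dots,1$, in this order. We call this the *sorted assignment*. For equal blocks, the result is due to Pferschy, Rudolf and Woeginger [12] and does not need monotonicity.

The simplest such flows are the *0-1 product flows*. Some facilities are designated *heavy* and the others *light*, and $f_{ii'}$ is 1 if both facilities are heavy and 0 otherwise. These flows are monotone anti-Monge when the heavy facilities are numbered last.

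Define the *rank* of a block structure to be the least level $t\ge1$ that is exact for all monotone anti-Monge flows. We make three contributions.

1. For $q\ge3$ blocks of common size $s\ge2$, the rank is at least
$$\max\big\{\lceil q/2\rceil,\ \min\{q-1,\lfloor s/2\rfloor+1\}\big\}.$$
Thus a case that is solved by sorting can require level $n/4$.
2. The rank is at most $q$ for arbitrary sizes, and at most $q-1$ for $q\ge2$ equal blocks. Hence the lower bound is attained whenever $s\ge2q-4$.
3. For a common even block size, semidefinite constraints still leave $\Omega(q)$ levels necessary. The smallest flow-independent linear program that is exact for all 0-1 product flows has between $2^{\Omega(q)}$ and $\lceil e^qn^6\rceil$ inequalities.

The closest earlier lower bounds concern parity and matchings. Mathieu and Sinclair [11] determine the Sherali-Adams rank of the matching polytope of an odd complete graph, and Grigoriev [8, 9] gives degree bounds for knapsack and parity. One of our two fractional solutions adapts the functional of [8]. The lower bounds in the third contribution are reductions from [9] and from Rothvoss [14]. For the qap itself, Aurora and Tiwary [4] prove exponential size bounds for relaxations that enforce certain families of facets, and Chen and Soh [7] give sufficient conditions for a semidefinite relaxation to be exact. We know of no earlier bound, upper or lower, on the RLT level needed for the cases of [6, 12], apart from the general convergence of the hierarchy.

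Section 2 reviews the RLT forms. Sections 3, 4 and 5 prove the three contributions in turn, and Section 6 states what remains open.

## 2 Level-$t$ RLT Form: Review and Structure

A *partial assignment* is a set $M$ of facility-site pairs in which no facility or site is repeated. A facility or site is *free* if it does not occur in $M$. After equal products are identified and zero products are removed, the continuous relaxation of the level-$t$ form has one variable $y_M$ for each partial assignment with $|M|\le t+1$.

$$\begin{aligned}
\text{RLT}_t:\quad\text{minimize}\quad&\sum_{i\ne i'}\sum_{j\ne j'}f_{ii'}d_{jj'}\,y_{\{(i,j),(i',j')\}}\\
\text{subject to}\quad&\sum_{j\text{ free}}y_{M\cup\{(i,j)\}}=y_M&&\forall\ |M|\le t,\ i\text{ free},\\
&\sum_{i\text{ free}}y_{M\cup\{(i,j)\}}=y_M&&\forall\ |M|\le t,\ j\text{ free},\\
&y_\emptyset=1,\quad\boldsymbol y\ge\boldsymbol 0.
\end{aligned}$$

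Levels 1 and 2 are the programs of [2] and [1], respectively. The optimal value is nondecreasing in $t$.

A feasible $\boldsymbol y$ defines a linear functional $L$ on the polynomials in $\boldsymbol x$ of degree at most $t+1$. It sends a monomial to $y_M$ if the variables of the monomial form a partial assignment $M$, and to 0 otherwise.

**Lemma 2.1**

The functional $L$ has the following properties.

1. If the affine function $\ell$ vanishes on $X$ and $\deg g\le t$, then $L(\ell g)=0$.
2. $L$ is nonnegative on every product of at most $t+1$ affine functions that are nonnegative on $X$.

**Proof**

Since $X$ contains a positive point, $\ell$ is a linear combination of the functions $\sum_jx_{ij}-1$ and $\sum_ix_{ij}-1$. By symmetry and linearity, it suffices to take $\ell=\sum_jx_{ij}-1$ and a monomial $g$ whose variables form a partial assignment $M$. If $i$ is free, then $L(\ell g)=0$ is a constraint of Problem $\text{RLT}_t$. Otherwise exactly one $j$ contributes, and $L(\ell g)=y_M-y_M=0$.

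By Farkas' Lemma, each factor in the second statement is the sum of an affine function with nonnegative coefficients and one that vanishes on $X$. Expand the product, and use the first statement and $\boldsymbol y\ge\boldsymbol 0$. □

## 3 Lower Bounds on the Level

In this section there are $q\ge3$ blocks of size $s\ge2$, and the flows are 0-1 product flows with $p=ks+a$ heavy facilities, where $0<a<s$. An assignment that places $p_b$ heavy facilities in $B_b$ costs $p^2-\sum_bp_b^2$. By convexity, the optimal value is

$$p^2-ks^2-a^2,\tag{3.1}$$

attained by filling $k$ blocks and placing $a$ heavy facilities in one more.

Our fractional solutions record only which sites are heavy and which are light. Write $(z)_m=z(z-1)\cdots(z-m+1)$ for real $z$, with $(z)_0=1$.

**Lemma 3.1**

Let $t+1\le\min\{p,n-p\}$. Suppose that numbers $Y(U,W)\ge0$ are given for all disjoint site sets with $|U|+|W|\le t+1$, and that $Y(\emptyset,\emptyset)=1$. Suppose also that, whenever $|U|+|W|\le t$,

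$$Y(U\cup\{j\},W)+Y(U,W\cup\{j\})=Y(U,W)\quad\forall\ j\notin U\cup W,\tag{3.2}$$

$$\sum_{j\notin U\cup W}Y(U\cup\{j\},W)=(p-|U|)\,Y(U,W).\tag{3.3}$$

Then Problem $\text{RLT}_t$ has a feasible solution of value $\sum_{j\ne j'}d_{jj'}Y(\{j,j'\},\emptyset)$.

**Proof**

If $M$ places heavy facilities on the sites $U$ and light facilities on the sites $W$, set

$$y_M=\frac{Y(U,W)}{(p)_{|U|}\,(n-p)_{|W|}}.$$

The constraint for a free heavy facility is (3.3). Summing (3.2) over $j$ and subtracting (3.3) gives

$$\sum_{j\notin U\cup W}Y(U,W\cup\{j\})=(n-p-|W|)\,Y(U,W),$$

which is the constraint for a free light facility. A free site can receive any of $p-|U|$ heavy or $n-p-|W|$ light facilities, so its constraint is (3.2). The objective value follows because there are $(p)_2$ ordered pairs of heavy facilities. □

### 3.1 An Overfull Block

The first construction places more heavy facilities in a block than it has sites, and balances the count with a negative number of light facilities. This satisfies the equations but violates nonnegativity. At low levels, however, every violated variable is positive at some optimal assignment, so averaging repairs it.

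**Theorem 3.1**

Let $a=\lfloor s/2\rfloor$ and $p=s+a$. Problem $\text{RLT}_t$ is not exact when $1\le t\le\min\{q-2,a\}$.

**Proof**

By (3.1), the optimal value is $2sa$. Note that $t+1\le s\le\min\{p,n-p\}$. With $u=|U|$ and $w=|W\cap B_1|$, define

$$Y^\circ(U,W)=\frac{(p)_u\,(s-p)_w}{(s)_{u+w}}\quad\text{if }U\subseteq B_1,$$

and $Y^\circ(U,W)=0$ otherwise.

We check (3.2) and (3.3), which are trivial unless $U\subseteq B_1$. Adding a site of $B_1$ to $U$ multiplies $Y^\circ$ by $(p-u)/(s-u-w)$, and adding it to $W$ multiplies $Y^\circ$ by $(s-p-w)/(s-u-w)$. For a site outside $B_1$, the two multipliers are 0 and 1. In both cases they sum to 1, giving (3.2). There are $s-u-w$ available sites in $B_1$, giving (3.3). The objective value of $Y^\circ$ is 0.

Choose a set $H$ uniformly among the sets consisting of one whole block and $a$ sites of another. Let $Y^*(U,W)$ be the probability that $U\subseteq H$ and $W\cap H=\emptyset$. Then $Y^*$ satisfies (3.2) and (3.3), and has value $2sa$.

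We claim that $Y^*(U,W)>0$ whenever $U\subseteq B_1$ and $|U|+|W|\le t+1$. Since $t+1\le q-1$, some block $B'$ misses $U\cup W$. There are three cases.

1. If $U\ne\emptyset$ and $W\cap B_1=\emptyset$, let $H$ consist of $B_1$ and $a$ sites of $B'$.
2. If $U\ne\emptyset$ and $W\cap B_1\ne\emptyset$, then $u\le a$ and $w\le a\le s-a$. Let $H$ consist of $B'$ and $a$ sites of $B_1$ that contain $U$ and avoid $W$.
3. If $U=\emptyset$, one of the $q-1\ge2$ blocks other than $B'$ contains at most $(a+1)/2\le s-a$ sites of $W$. Let $H$ consist of $B'$ and $a$ sites of that block outside $W$.

Thus $Y^*$ is positive wherever $Y^\circ$ is nonzero. For small $\epsilon>0$, the numbers $(1-\epsilon)Y^*+\epsilon Y^\circ$ are therefore nonnegative. Lemma 3.1 gives a feasible solution of value $(1-\epsilon)2sa$. □

### 3.2 A Fractional Number of Full Blocks

For small blocks we obtain a better bound by applying Grigoriev's knapsack functional [8] to whole blocks.

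**Theorem 3.2**

Let $k=\lceil q/2\rceil-1$ and $p=ks+a$, where $0<a<s$. For $1\le t\le k$, the value of Problem $\text{RLT}_t$ is at least $a(s-a)$ below the optimal value of Problem QAP.

**Proof**

Let $\kappa=p/s$. Set $Y(U,W)=0$ if some block meets both $U$ and $W$. Otherwise, let $u$ and $w$ be the numbers of blocks that meet $U$ and $W$, and set

$$Y(U,W)=\frac{(\kappa)_u\,(q-\kappa)_w}{(q)_{u+w}}.$$

This is nonnegative, because $\kappa>k$, $q-\kappa>k$ and $u+w\le k+1$. Also $\min\{p,n-p\}\ge k+1$.

Suppose that no block meets both sets. For a site whose block meets $U\cup W$, one term on the left of (3.2) is $Y(U,W)$ and the other is 0. For any other site, the two multipliers are $(\kappa-u)/(q-u-w)$ and $(q-\kappa-w)/(q-u-w)$, which sum to 1. The left side of (3.3) is

$$\big[(su-|U|)+s(\kappa-u)\big]Y(U,W)=(p-|U|)\,Y(U,W).$$

Lemma 3.1 gives the value $s^2\kappa(\kappa-1)=p^2-ps$, which is (3.1) less $a(s-a)$. □

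**Example 1**

Take $n=6$, three blocks of size 2, and three heavy facilities. The optimal value is 4, while Theorem 3.2 gives a level-1 solution of value 3. Theorem 4.2 below shows that level 2 is exact.

## 4 Upper Bounds on the Level

We now show that Theorem 3.1 is best possible for large blocks. Throughout, $L$ is the functional of an arbitrary feasible solution. The task is to prove that its objective value is at least that of the sorted assignment.

### 4.1 Decomposition of the Flows

Set $f_{ii'}=0$ if either index is 0, and let

$$\lambda_{\ell\ell'}=f_{\ell\ell'}-f_{\ell-1,\ell'}-f_{\ell,\ell'-1}+f_{\ell-1,\ell'-1}.$$

Then $f_{ii'}=\sum_{\ell\le i}\sum_{\ell'\le i'}\lambda_{\ell\ell'}$, and all $\lambda_{\ell\ell'}$ are nonnegative for monotone anti-Monge flows. This standard decomposition is also used in [6]. Since the distances are symmetric, it suffices to treat the objectives

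$$\sum_{b\ne c}p_br_c,\qquad\text{where}\quad p_b=\sum_{i>n-p}\ \sum_{j\in B_b}x_{ij},\quad r_b=\sum_{i>n-r}\ \sum_{j\in B_b}x_{ij},$$

and $1\le p\le r\le n$. By Lemma 2.1, the relaxed value of this objective is $pr-L(\sum_bp_br_b)$.

Choose $k\in\{0,\dots,q-1\}$ so that $\sigma<p\le\sigma+s$, where $\sigma=s_1+\dots+s_k$ and $s=s_{k+1}$. Define

$$k'=q-1-k,\qquad\alpha=\frac{p-\sigma}{s}\in(0,1],\qquad\omega=\frac{\sigma+s-r}{s}.$$

Write $z_+=\max\{z,0\}$ and $z_-=\max\{-z,0\}$. At the sorted assignment,

$$\sum_bp_br_b=\sum_{b\le k}s_b^2+s^2\alpha(1-\omega_+).$$

Since $\sum_bp_b=\sigma+s\alpha$ on $X$, the relaxed value exceeds the sorted value by $L(\Delta)$, where

$$\Delta=\sum_{b\le k}(s_b-s)(s_b-p_b)+\sum_{b>k}(s-s_b)p_b+\sum_bp_b(s_b-r_b)-s^2\alpha\omega_+.$$

If $\omega\le0$, Lemma 2.1 gives $L(\Delta)\ge0$ at level 1. We assume from now on that $\omega>0$.

Define the affine functions

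$$u_b=\frac{p_b}{\max\{s_b,s\}},\qquad w_b=1-\frac{r_b}{\max\{s_b,s\}},\qquad v_b=1-u_b-w_b,$$

all of which are nonnegative on $X$. Let $\bar\alpha=\sum_bu_b-k$ and $\bar\omega=\sum_bw_b-k'$. For $b\le k$, put $\delta_b=s_b/s-1\ge0$. The equations $\sum_bp_b=p$ and $\sum_br_b=r$ give, on $X$,

$$\bar\alpha=\alpha+\sum_{b\le k}\delta_b(1-u_b),\qquad\bar\omega=\omega-\sum_{b\le k}\delta_bw_b.\tag{4.1}$$

In these terms,

$$\frac{\Delta}{s^2}=\sum_bu_bw_b-\alpha\omega+\sum_{b\le k}\delta_b\big[(1+\delta_b)(1-u_b)+(2+\delta_b)u_bw_b\big].$$

Substitute for $\omega$ from (4.1), and note that $(1+\delta_b)(1-u_b)-\alpha w_b\ge0$ on $X$. By Lemma 2.1, it remains to prove

$$L\Big(\sum_bu_bw_b-\alpha\bar\omega\Big)\ge0.\tag{4.2}$$

### 4.2 Blocks of Arbitrary Sizes

Let $Z_1,\dots,Z_q$ be independent, with $Z_b$ equal to $1,2,3$ with probabilities $u_b,v_b,w_b$. For equal blocks, this amounts to inspecting one random site in each block.

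For any function $h$ of $Z=(Z_1,\dots,Z_q)$, the expectation $E[h]$ is a polynomial in the $u_b$ and $w_b$, and hence in $\boldsymbol x$. The identities below hold for all choices of the probabilities, so they are polynomial identities. If $h\ge0$ depends on only $m$ coordinates, then $E[h]$ is a nonnegative combination of products of $m$ of the functions $u_b,v_b,w_b$.

Define the integer-valued variables

$$\xi=|\{b:Z_b=1\}|-k,\qquad\eta=|\{b:Z_b=3\}|-k'.$$

They satisfy $E[\xi]=\bar\alpha$, $E[\eta]=\bar\omega$ and $\xi+\eta\le1$. We use the following form of the covariance identity for independent trials that is familiar from Stein's method.

**Lemma 4.1**

Suppose that $h$ depends only on the set $\{b:Z_b=3\}$. Let $\partial_bh$ be its value when $Z_b\ne3$ less its value when $Z_b=3$, with the other coordinates fixed. Then

$$E[\xi h]=\bar\alpha E[h]+\sum_bu_bw_b\,E[\partial_bh].$$

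**Proof**

Fix all coordinates except $Z_b$, and let $h_0$ and $h_1$ be the values of $h$ when $Z_b\ne3$ and $Z_b=3$. The conditional expectation of $(\boldsymbol 1[Z_b=1]-u_b)h$ is

$$u_bh_0-u_b\big((1-w_b)h_0+w_bh_1\big)=u_bw_b(h_0-h_1).$$

Take expectations and sum over $b$. □

**Theorem 4.1**

For $q$ blocks of arbitrary sizes and monotone anti-Monge flows, Problem $\text{RLT}_q$ is exact.

**Proof**

Let $\eta_b=\eta-\boldsymbol 1[Z_b=3]$, which does not depend on $Z_b$. For $h=\eta_+$ we have $\partial_bh=-\boldsymbol 1[\eta_b\ge0]$. Lemma 4.1 and $\bar\omega=E[\eta_+]-E[\eta_-]$ give

$$\sum_bu_bw_b-\alpha\bar\omega=\sum_bu_bw_b\,E\big[\boldsymbol 1[\eta_b<0]\big]+E[-\xi\eta_+]+(\bar\alpha-\alpha)E[\eta_+]+\alpha E[\eta_-].$$

Here $-\xi\eta_+\ge0$, because $\eta\ge1$ forces $\xi\le0$. Also $\bar\alpha-\alpha\ge0$ on $X$, by (4.1). The right side is therefore a nonnegative combination of products of at most $q+1$ affine functions that are nonnegative on $X$. Lemma 2.1 gives (4.2). □

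### 4.3 Blocks of Equal Size

To save one level, we use multipliers that each omit a block. A cubic inequality compensates for the resulting error.

**Theorem 4.2**

For $q\ge2$ blocks of equal size and anti-Monge flows, monotone or not, Problem $\text{RLT}_{q-1}$ is exact.

**Proof**

Without monotonicity, $\lambda_{\ell\ell'}$ can be negative only if $\ell=1$ or $\ell'=1$. Such a term has $r=n$, so its relaxed value is the constant $(q-1)sp$. It therefore suffices again to prove (4.2). By (4.1), we now have $\bar\alpha=\alpha$ and $\bar\omega=\omega$ on $X$.

If $k=0$, then $\sum_bu_b=\alpha$ and $w_b\ge\omega$ on $X$, so (4.2) follows from $L(\sum_bu_b(w_b-\omega))\ge0$. If $k'=0$, use $\sum_bw_b(u_b-\alpha)$ in the same way. Hence assume that $k,k'\ge1$, so that $q\ge3$.

Write $\langle h\rangle=L(E[h])$. At level $q-1$, we have $\langle h\rangle\ge0$ whenever $h\ge0$. Lemma 4.1 with $h=\eta$ gives

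$$\sum_bu_bw_b=\bar\alpha\bar\omega-E[\xi\eta],\tag{4.3}$$

so (4.2) states that $\langle-\xi\eta\rangle\ge0$. The proof has three parts.

**1. A cubic inequality.** Let $\zeta=1-\xi-\eta$, the number of blocks with $Z_b=2$. Its mean is $\bar\nu=\sum_bv_b=1-\bar\alpha-\bar\omega$. Third mixed central moments add over independent blocks, so

$$E[(\xi-\bar\alpha)(\eta-\bar\omega)(\zeta-\bar\nu)]=2\sum_bu_bv_bw_b.$$

Together with (4.3), this gives

$$\begin{aligned}
2\sum_{b\ne c}u_bw_bv_c&=2\bar\nu\big(\bar\alpha\bar\omega-E[\xi\eta]\big)+E\big[(\xi-\bar\alpha)(\eta-\bar\omega)(\xi+\eta-\bar\alpha-\bar\omega)\big]\\
&=E[\xi\eta(\xi+\eta-2)]-\bar\omega E[\xi(\xi-1)]-\bar\alpha E[\eta(\eta-1)].
\end{aligned}$$

Apply $L$. The left side is nonnegative because $q\ge3$. The last two expectations have degree at most 2, so Lemma 2.1 allows us to replace $\bar\omega$ and $\bar\alpha$ by $\omega$ and $\alpha$. Since $z(z-1)\ge0$ for integer $z$, we obtain

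$$\langle\xi\eta(\xi+\eta-2)\rangle\ge0.\tag{4.4}$$

**2. Multipliers that omit a block.** Let $N=k+1-\eta$ count the blocks with $Z_b\ne3$, and let $N_c$ be the same count with block $c$ omitted. For a nonnegative, nondecreasing function $\phi$ on $\{0,\dots,q-1\}$, define

$$\Phi=\sum_c\phi(N_c)=N\phi(N-1)+(q-N)\phi(N),$$

where a term with coefficient 0 is dropped. Apply Lemma 4.1 to $h=\phi(N_c)$. This function depends on $q-1$ coordinates, and $\partial_ch=0$. For $b\ne c$, the function $\partial_bh$ is nonnegative and depends on $q-2$ coordinates. Every product on the right side of Lemma 4.1 thus has at most $q$ nonnegative factors. Hence

$$\langle\xi\Phi\rangle\ge0.\tag{4.5}$$

To choose $\phi$, put $\gamma=1/(q-2)$, $G(m)=m-\gamma m(m+1)/2$, and

$$\psi(z)=-\frac{(k+1)(1+\gamma k/2)}{q}+\frac{(1+\gamma k)z}{q-1}-\frac{\gamma z(z-1)}{2(q-2)}.$$

The identity $z\,(z-1)_m+(q-z)(z)_m=(q-m)(z)_m$, used for $m=0,1,2$, shows that

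$$z\psi(z-1)+(q-z)\psi(z)=G(z-k-1).$$

For $z\le q-2$, we have

$$\psi(z+1)-\psi(z)=\frac{1+\gamma k}{q-1}-\frac{\gamma z}{q-2}\ge\frac{1+\gamma}{q-1}-\gamma=0.$$

Furthermore, since $k\le q-2$,

$$\epsilon_k\equiv(k+2)\psi(k+1)=\frac{(k+1)(k+2)(1-k\gamma^2)}{q(q-1)}\ge0.$$

We may therefore take $\phi(z)=0$ for $z\le k+1$ and $\phi(z)=\psi(z)$ for $z\ge k+2$. Then

$$\Phi=\begin{cases}0&\text{if }\eta\ge0,\\ G(1)-\epsilon_k&\text{if }\eta=-1,\\ G(-\eta)&\text{if }\eta\le-2.\end{cases}$$

Interchanging the outcomes 1 and 3, and also $k$ and $k'$, gives the corresponding function $\Phi'$ of $\xi$, with

$$\langle\eta\Phi'\rangle\ge0.\tag{4.6}$$

**3. A pointwise comparison.** By (4.4)–(4.6), it suffices to show that

$$R=-\xi\eta-\frac\gamma2\,\xi\eta(\xi+\eta-2)-\xi\Phi-\eta\Phi'$$

is nonnegative for every outcome $Z$.

- If $\xi,\eta\ge0$, then $\xi\eta=\Phi=\Phi'=0$, so $R=0$.
- If $\xi\ge0$ and $\eta=-m<0$, then $\Phi'=0$ and $\Phi\le G(m)$, so $R\ge\gamma m\xi(\xi-1)/2\ge0$. The case $\xi<0\le\eta$ is symmetric.
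- If $\xi=-\ell<0$ and $\eta=-m<0$, then
$$R=\ell m-\ell\epsilon_k\boldsymbol 1[m=1]-m\epsilon_{k'}\boldsymbol 1[\ell=1]\ge\ell m(1-\epsilon_k-\epsilon_{k'}).$$

Since $q=k+k'+1$, the remaining inequality $\epsilon_k+\epsilon_{k'}\le1$ is equivalent to

$$6-2(k-1)(k'-1)\le\frac{k(k+1)(k+2)+k'(k'+1)(k'+2)}{(k+k'-1)^2}.$$

Assume that $k\le k'$. For $k=1$, the right side is $k'+3+2/k'+6/(k')^2\ge6$. For $(k,k')=(2,2)$ and $(2,3)$, the inequality reads $4\le48/9$ and $2\le84/16$. In all other cases the left side is nonpositive. □

Theorems 3.1, 3.2 and 4.2 combine to give the main result.

**Corollary 4.1**

For $q\ge3$ blocks of common size $s\ge2$, the rank lies between $\lceil q/2\rceil$ and $q-1$. It equals $q-1$ whenever $s\ge2q-4$.

## 5 Other Linear and Semidefinite Relaxations

This section again considers 0-1 product flows and $q\ge3$ blocks of common size $s\ge2$.

### 5.1 Arbitrary Linear Programs

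A *flow-independent linear program* is a system of linear constraints on the level-1 variables and any auxiliary variables, such that every assignment extends to a feasible point. The system may depend on the blocks, but the flows enter only through the objective of Problem $\text{RLT}_1$. We require exactness for every set of heavy facilities. The RLT meets this requirement at level $q-1$, since it is invariant under renumbering the facilities.

The construction below uses the idea, due to Austrin and Håstad [5], that a small random set supports a pairwise independent distribution. Kaibel, Pashkovich and Theis [10] obtained comparable savings for matchings of a given size by giving up symmetry.

**Theorem 5.1**

Consider flow-independent linear programs that are exact for all 0-1 product flows.

1. If $s$ is even, every such program has $2^{\Omega(q)}$ inequalities.
2. For every $s\ge2$, there is such a program with at most $\lceil e^qn^6\rceil$ inequalities.

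**Proof**

(1) Let $s=2h$. Divide the facilities into $2q$ groups of size $h$, regarded as the vertices of $K_{2q}$. A perfect matching $\mu$ gives an assignment by placing each matched pair of groups in one block. An odd vertex set $S$ gives an instance by making its groups heavy. If $m(S,\mu)$ edges of $\mu$ leave $S$, then $\sum_bp_b^2=h^2(2|S|-m(S,\mu))$. By (3.1), the cost exceeds the optimal value by $h^2(m(S,\mu)-1)$.

By exactness and linear programming duality, the objective less its optimal value is, on the feasible region, a nonnegative combination of the slacks of the inequalities. Evaluate these slacks at one feasible extension of each assignment. As in [19], this shows that the number of inequalities is at least the nonnegative rank of the matrix $(m(S,\mu)-1)_{S,\mu}$. Rothvoss [14] proves that this matrix, indexed by all odd sets and all perfect matchings of $K_{2q}$, has nonnegative rank $2^{\Omega(q)}$.

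(2) Given a family $\mathcal T$ of $q$-element sets of facilities, introduce variables $\pi_T\ge0$ for $T\in\mathcal T$, and impose

$$\sum_T\pi_T=1,\qquad\sum_{T\ni i}\pi_T=\frac1s\quad\forall\, i,$$

$$\sum_{j\ne j'}d_{jj'}\,y_{\{(i,j),(i',j')\}}=s^2\sum_{T\ni i,i'}\pi_T\quad\forall\, i\ne i'.$$

Suppose that there are $p=ks+a$ heavy facilities, with $0\le a<s$, and that $n_T$ of them lie in $T$. Since $(n_T-k)(n_T-k-1)\ge0$, the objective satisfies

$$s^2\sum_T\pi_Tn_T(n_T-1)\ge2ksp-k(k+1)s^2=p^2-ks^2-a^2.$$

This is the optimal value. It remains to choose $\mathcal T$ so that every assignment extends to a feasible point.

Fix an assignment. Call $T$ a *transversal* if it contains one facility from each block. Let $D=\binom n2$, and let $z_T\in\mathbb R^D$ be the incidence vector of the pairs in $T$, less the mean of this vector over all transversals. It suffices that the origin lie in the convex hull $K$ of the vectors $z_T$ of the transversals in $\mathcal T$. Indeed, the resulting weights satisfy the pair equations, and summing these over $i'$ in one other block gives the equation for $i$.

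We claim that, for every $\theta\in\mathbb R^D$, a uniform transversal satisfies $\theta\cdot z_T\le0$ with probability at least $1/n^2$. The functions $g(T)=\theta\cdot z_T$ have mean zero and form a space of dimension at most $D$. This space is invariant under permutations within blocks, which act transitively on transversals. The sum of the squares of an orthonormal basis is therefore constant, and equals the dimension. By Cauchy-Schwarz,

$$\|g\|_\infty^2\le D\,E[g^2]\le D\|g\|_\infty E|g|\le2D\|g\|_\infty^2\Pr[g<0].$$

This proves the claim when $g\ne0$, and it is trivial when $g=0$.

Form $\mathcal T$ from $m=\lceil e^qn^6\rceil$ independent uniform $q$-sets. Each is a transversal with probability $s^q/\binom nq\ge e^{-q}$. Suppose that $K$ is nonempty and misses the origin, and let $\theta$ be its point nearest the origin. Then $\theta\cdot z>0$ on $K$. By Carathéodory's theorem in the supporting hyperplane at $\theta$, this point is also the nearest point of the hull of at most $D$ of the draws. Those draws determine $\theta$, and no other draw is a transversal with $\theta\cdot z_T\le0$. If $K$ is empty, the same conclusion holds with no determining draws and $\theta=0$.

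A union bound over the determining draws and over all assignments bounds the probability of failure by

$$n^n(m+1)^D\exp\big(-(m-D)e^{-q}/n^2\big)\le\exp\big(n\ln n+\tfrac32n^3-n^4+1\big)<1.$$

Here we used $n\ge6$ and $\ln(m+1)\le3n$. Hence a suitable family exists. □

For comparison, Problem $\text{RLT}_{q-1}$ has more than $\binom nq^2q!$ variables. For these flows, exponential dependence on $q$ is unavoidable when $s$ is even, but $q$ need not appear in the exponent of $n$.

### 5.2 Semidefinite Constraints

The *semidefinite level-$t$ form* adds to Problem $\text{RLT}_t$ the constraints $L(x_Mg^2)\ge0$ for all partial assignments $M$ and polynomials $g$ with $|M|+2\deg g\le t+1$. Here $x_M=\prod_{(i,j)\in M}x_{ij}$.

We use Grigoriev's parity theorem [9] in its dual form; see also [13]. There is a constant $c_0>0$ such that, for every sufficiently large odd $N$, there is a linear functional $\tilde L$ on the polynomials of degree at most $c_0N$ in the edge variables $z_e$ of $K_N$ with the following properties. It has $\tilde L(1)=1$ and is nonnegative on squares. It vanishes on the multiples of $z_e^2-z_e$, of $z_ez_{e'}$ for distinct adjacent edges, and of $\sum_{e\ni b}z_e-1$ for each vertex $b$.

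**Theorem 5.2**

If $s$ is even, there is an instance with 0-1 product flows for which the first exact semidefinite level is $\Omega(q)$.

**Proof**

Let $s=2h$, and let $N$ be the largest odd integer not exceeding $q$. For $b\le N$, place a group $H_b$ of $h$ heavy facilities and a group $H'_b$ of $h$ light facilities in $B_b$. Fill the remaining block, if there is one, with light facilities that never move.

For $b<c\le N$, let the edge $bc$ represent exchanging the sites of $H_c$ and $H'_b$, member by member. Accordingly, set $x_{ij}=z_{bc}$ if this exchange sends $i$ to $j$. At the initial site $j$ of $i$, set

- $x_{ij}=1-\sum_{b<c}z_{bc}$ for $i\in H_c$,
- $x_{ij}=1-\sum_{c>b}z_{bc}$ for $i\in H'_b$,
- $x_{ij}=1$ for the facilities that never move.

Set all other variables to 0. The assignment equations hold identically. Modulo the quadratic relations on $z$, each $x_{ij}$ equals its square, and two distinct variables sharing a facility or a site have product 0.

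For $2(t+1)\le c_0N$, define $y_M=\tilde L(x_M)$. The RLT equations hold, and $\tilde L(x_Mg^2)=\tilde L((x_Mg)^2)\ge0$. Thus $\boldsymbol y$ is feasible to the semidefinite level-$t$ form.

Modulo the vertex equations, the number of heavy facilities in $B_b$, for $b\le N$, is

$$p_b=h\Big(1-\sum_{c<b}z_{cb}+\sum_{c>b}z_{bc}\Big)=s\sum_{c>b}z_{bc}.$$

Hence $\tilde L(p_b^2)=s\tilde L(p_b)$, and the objective value is $p^2-sp$, where $p=Nh$. This is $h^2$ less than (3.1). □

## 6 Conclusions

The program of explaining solvable qap instances through the RLT cannot be completed at any fixed level. For the anti-Monge multi-cut case with equal blocks of size at least 2, the required level grows linearly with the number of blocks $q$, and it is exactly $q-1$ once the blocks are large. With blocks of size 2, every flow-independent linear program that solves the case under all numberings of the facilities has $2^{\Omega(n)}$ inequalities, although sorting solves each instance.

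Two gaps remain. For equal blocks with $2\le s<2q-4$, our general bounds determine the rank only within a factor of 2. Over all structures with $q\ge3$ blocks, including unequal ones, the largest rank is either $q-1$ or $q$, and we have not determined which.

## Bibliography

[1] W. Adams, M. Guignard, P. Hahn, W. Hightower, A level-2 reformulation-linearization technique bound for the quadratic assignment problem, *European Journal of Operational Research*, Vol. 180, pp. 983-996, 2007.

[2] W. Adams, T. Johnson, Improved linear programming-based lower bounds for the quadratic assignment problem, *DIMACS Ser. Discrete Math. Theoret. Comput. Sci.*, Vol. 16, pp. 43-75, 1994.

[3] W. Adams, L. Waddell, Linear programming insights into solvable cases of the quadratic assignment problem, *Discrete Optimization*, Vol. 14, pp. 46-60, 2014.

[4] P. Aurora, H.R. Tiwary, On the complexity of some facet-defining inequalities of the QAP-polytope, arXiv:2010.06401, 2020.

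[5] P. Austrin, J. Håstad, Randomly supported independence and resistance, *SIAM Journal on Computing*, Vol. 40, 2011.

[6] E. Çela, V.G. Deineko, G.J. Woeginger, Well-solvable cases of the QAP with block-structured matrices, *Discrete Applied Mathematics*, Vol. 186, pp. 56-65, 2015.

[7] J. Chen, Y.S. Soh, Exactness conditions for semidefinite relaxations of the quadratic assignment problem, arXiv:2409.08802, 2024.

[8] D. Grigoriev, Complexity of Positivstellensatz proofs for the knapsack, *Computational Complexity*, Vol. 10, pp. 139-154, 2001.

[9] D. Grigoriev, Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity, *Theoretical Computer Science*, Vol. 259, pp. 613-622, 2001.

[10] V. Kaibel, K. Pashkovich, D.O. Theis, Symmetry matters for sizes of extended formulations, *SIAM Journal on Discrete Mathematics*, Vol. 26, 2012.

[11] C. Mathieu, A. Sinclair, Sherali-Adams relaxations of the matching polytope, *Proceedings of STOC*, 2009.

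[12] U. Pferschy, R. Rudolf, G.J. Woeginger, Monge matrices make maximization manageable, *Operations Research Letters*, Vol. 16, pp. 245-254, 1994.

[13] A. Potechin, Sum of squares lower bounds from symmetry and a good story, *Proceedings of ITCS*, 2019.

[14] T. Rothvoss, The matching polytope has exponential extension complexity, *Journal of the ACM*, Vol. 64, No. 6, 2017.

[15] H. Sherali, W. Adams, A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems, *SIAM Journal on Discrete Mathematics*, Vol. 3, pp. 411-430, 1990.

[16] L. Waddell, *Linear Programming Methods for Identifying Solvable Cases of the Quadratic Assignment Problem*, Ph.D. dissertation, Clemson University, 2015.

[17] L. Waddell, W. Adams, Characterizing linearizable QAPs by the level-1 reformulation-linearization technique, *Discrete Optimization*, 2024.

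[18] L. Waddell, J. Phillips, T. Liu, S. Dhar, An LP-based characterization of solvable QAP instances with chess-board and graded structures, *Journal of Combinatorial Optimization*, 2023.

[19] M. Yannakakis, Expressing combinatorial optimization problems by linear programs, *Journal of Computer and System Sciences*, Vol. 43, pp. 441-466, 1991.
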